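# Recurrence of the Regret in Blackwell's Prediction Problem, and an Integral Test for Infinitely Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,x_2,\ldots$ be an arbitrary sequence of categories, guessed one term at a time. The regret $R_n$ is the count of the most frequent category up to time $n$, minus the number of correct guesses. We ask whether a randomized predictor can catch up with the most frequent category. For finitely many categories, or finitely many experts with bounded gains, Sect. 1 gives an algorithm for which, almost surely, either $R_n$ is bounded or $\liminf R_n=-\infty$.

For countably infinitely many categories this is impossible, and we find the exact rate of escape. Let $\varepsilon_n$ be positive and nonincreasing. Some algorithm has $R_n\le\varepsilon_n\sqrt n$ infinitely often, almost surely, on every fixed sequence if and only if $\sum(\varepsilon_n\log\log n)^2/n=\infty$. Independent uniform variables on slowly growing alphabets are the hardest to predict in this sense. Finally, for 0-1 sequences with side information, the regret against a class of rules can be kept from tending to infinity exactly when the class is finite.

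## 1 Catching Up with Finitely Many Categories

Let $x_1,x_2,\ldots$ take values in $\{1,\ldots,k\}$ or in $\{1,2,\ldots\}$. An algorithm forms a guess $p_{n+1}$ from $x_1,\ldots,x_n$ and from independent randomizers. Put $e_n=1\{p_n=x_n\}$ and

$$R_{n,i}=\sum_{t\le n}\bigl(1\{x_t=i\}-e_t\bigr),\qquad R_n=\max_i R_{n,i}.$$

Thus $R_n$ counts actual successes, not expected ones.

Blackwell's algorithm gives $\limsup R_n/n\le0$ almost surely on every sequence. See Lerche and Sarkar (1994) for two and three categories, and Lerche (2011) for any finite number. In their geometry, the frequency-success point converges to a convex set, and it lies in that set exactly when $R_n\le0$.

Can the set be entered again and again? The worst-case expected regret is at least of order $\sqrt n$ (Cover 1965), but this does not decide the question. As with a random walk, one has to distinguish recurrence from transience.

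For finite $k\ge2$ we allow general gains. At time $t$, action $i$ earns $g_{t,i}\in[0,1]$, and $R_{n,i}=\sum_{t\le n}(g_{t,i}-g_{t,p_t})$. The vector $g_t$ may be chosen by an opponent who knows $p_1,\ldots,p_{t-1}$. Prediction of categories is the case $g_{t,i}=1\{x_t=i\}$.

Let $Y_n(\lambda)=\sum_i\exp(R_{n,i}/\lambda)$, and use the conditional probabilities

$$P(p_{n+1}=i)=\exp(R_{n,i}/\lambda)/Y_n(\lambda).\tag{1}$$

Start with $\lambda=1$, and double $\lambda$ whenever $Y_n(\lambda)\ge k^4$. This is exponential weighting with a doubling rule which, like Blackwell's algorithm, responds to actual successes.

**Theorem 1** *For $2\le k<\infty$, the algorithm (1) has the following properties against every opponent.*

*a) For all $n\ge1$ and $u\ge0$,*
$$P\Bigl(\max_{m\le n}R_m>22\sqrt{n(\log k+u)}\Bigr)\le e^{-u}.$$

*b) Almost surely, either $(R_n)$ is bounded or $\liminf R_n=-\infty$.*

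*c) In the prediction of categories, $\liminf R_n=-\infty$ almost surely on the event that no category is a most frequent one for all large $n$.*

Part a) has the usual optimal order for $k$ experts. The first alternative in b) cannot be removed, since $R_n\ge0$ on a constant sequence.

*Proof.* Call a period with constant $\lambda$ a stage, and write $\pi_i$ for the probabilities (1). Within a stage,

$$\frac{Y_n}{Y_{n+1}}=\frac{\exp(g_{n+1,p_{n+1}}/\lambda)}{\sum_i\pi_i\exp(g_{n+1,i}/\lambda)}.\tag{2}$$

Hence $1/Y_n$ is a martingale, and it changes by a factor of at most $e$ in one step. Since $Y_n(2\lambda)\le\sqrt{kY_n(\lambda)}$, each stage starts with $1/Y\ge y_0=e^{-1/2}k^{-5/2}$. It ends when $1/Y\le k^{-4}$, and $k^{-4}\le0.6\,y_0$.

Say that a stage fails if it ends without $1/Y$ having reached $e$. If the stage starts below $e$, the martingale stopped at these two boundaries is bounded by $e^2$. So, given the past, each stage has probability at least $0.4\,y_0e^{-2}$ of not failing. Almost surely one of two cases therefore occurs.

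*Case 1.* $1/Y$ reaches $e$ in infinitely many stages. At such times $R_n\le-\lambda$, so $\liminf R_n=-\infty$.

*Case 2.* Some stage never ends. By martingale convergence, $Y_n$ has a finite positive limit. Since $0\le\lambda\log Y_n-R_n\le\lambda\log k$, the regret is b)'s bounded alternative.

On the event in c), it happens infinitely often that $x_{n+1}$ is one of at least two tied leaders. Its weight then lies in $[1/k,1/2]$. For fixed $\lambda$ the ratio (2) is then bounded away from 1, whatever is predicted. This excludes Case 2.

For a), we may assume $\log k\le n$, since $R_m\le m$. Choose a power of two $\Lambda$ with
$$2\le\frac{\Lambda\log k}{\sqrt{n(\log k+u)}}\le4.$$
To end the stage $\lambda=\Lambda$, the process $\log Y$ must rise by at least $\frac34\log k$. By (2) and Hoeffding's lemma, its drift in $n$ steps is at most $n/(8\Lambda^2)\le(\log k)/32$. Its martingale increments lie in intervals of length $1/\Lambda$. By the maximal Azuma–Hoeffding inequality, this stage ends by time $n$ with probability at most $\exp(-\Lambda^2\log^2k/(2n))\le e^{-u}$. Otherwise $R_m\le\Lambda(4\log k+1)\le5.5\,\Lambda\log k$ for all $m\le n$. ∎

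## 2 An Integral Test for Infinitely Many Categories

Now let the categories be $1,2,\ldots$. The minimax expected regret is still of order $\sqrt n$; see Ashkezari and Ben-David (2026) for a much more general result. The sample paths, however, behave differently. Our main result determines how close any algorithm can come to catching up.

**Theorem 2** *Let $\varepsilon_n>0$ be nonincreasing, and consider the series*

$$\sum_{n\ge3}\frac{(\varepsilon_n\log\log n)^2}{n}.\tag{3}$$

*a) If (3) diverges, there is an algorithm, depending on $(\varepsilon_n)$, such that on every fixed sequence, almost surely,*

$$\liminf_{n\to\infty}\frac{R_n}{\varepsilon_n\sqrt n}\le0\qquad\text{and}\qquad R_n^+=O\bigl(\sqrt{n\log\log n}\bigr).$$

*b) If (3) converges, there are independent variables $x_n$, each uniform on a finite set, such that for every algorithm, almost surely,*

$$\frac{R_n}{\varepsilon_n\sqrt n}\to\infty .$$

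By Fubini's theorem, in b) each algorithm also fails almost surely on some fixed sequence. For example, the boundary

$$\frac{\sqrt n}{(\log n)^{1/2}(\log\log n)^\gamma}$$

can be reached infinitely often on every sequence if and only if $\gamma\le3/2$. The upper bound in a) has the best possible order, by the law of the iterated logarithm for a fair coin.

The theorem sharpens the principle that independent variables are the hardest to predict. Every boundary of this form which can be reached against all independent uniform variables can be reached against all fixed sequences.

We use the following notation. Let $T_j=2^{3^j}$ and $\ell_j=\log T_j$, and call $(T_j,T_{j+1}]$ epoch $j$. By monotonicity, (3) converges if and only if

$$\sum_j j^2\ell_j\,\varepsilon_{T_j}^2<\infty,\tag{4}$$

and $T_j$ may be replaced by $T_{j+1}$ here. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants. The normal tail probability $Q$ satisfies

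$$Q(z)\asymp z^{-1}e^{-z^2/2},\qquad Q(z')\le Q(z)e^{-(z'^2-z^2)/2}\qquad(z'\ge z\ge1).\tag{5}$$

## 3 The Hardest Sequences

We first show that a predictor has little chance of overtaking $m$ independent competitors, although it may share the luck of any one of them.

Let $\Pi_1,\Pi_2,\ldots$ be independent unit-rate Poisson processes with respect to a common filtration. Let $\iota(t)$ be a predictable choice of index, and put
$$\Pi_*(t)=\sum_i\int_0^t1\{\iota(s)=i\}\,d\Pi_i(s).$$
This counting process has compensator $t$, so it too is a unit-rate Poisson process (Watanabe 1964).

**Lemma 1** *Let $m$ be large, and define $a$ by $mQ(a)=1$. Let $t_0\ge m^{10}$, $d=\sqrt{t_0}/a$ and $I=[t_0,t_0+d^2]$. Then*

$$P\Bigl(\max_{i\le m}\Pi_i(t)\le\Pi_*(t)+d\ \text{ for some }t\in I\Bigr)\le C/m.$$

*Proof.* Put $X=\sup_I(\Pi_*(t)-t)$, $V_i=\inf_I(\Pi_i(t)-t)$ and $V=\max_{i\le m}V_i$. The event in question implies $V\le X+d$. We claim that

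$$P(X\ge x,\ V\le y)\le P(X\ge x)\,P(V\le y).\tag{6}$$

We use the Clark–Ocone formula (Last and Penrose 2011). It represents a bounded Poisson functional as its mean plus a compensated integral. The integrand is the predictable conditional mean of the change caused by adding one point.

Adding a point cannot decrease $X$ or $V$. Hence the two centered indicators in (6) have the forms
$$\int\alpha_s\,(d\Pi_*-ds)\quad\text{and}\quad\sum_{i\le m}\int\beta^i_s\,(d\Pi_i-ds),$$
with $\alpha\ge0$ and $\beta^i\le0$. Their covariance is $E\sum_i\int\alpha_s\beta^i_s1\{\iota(s)=i\}\,ds\le0$, which proves (6).

Let $x=z\sqrt{t_0}$ with $a/2\le z\le2a$. Stop the first process when it reaches $x$ in $I$, and apply Chebyshev's inequality to the remaining increment. For $V_1$, condition at $t_0$ and apply Kolmogorov's inequality. With the Berry–Esseen theorem and (5), this gives

$$P(X\ge x)\le\tfrac43Q(z-3/a)+Ct_0^{-1/2}\le CQ(z),$$
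$$P(V_1>x+2d)\ge\tfrac34Q(z+4/a)-Ct_0^{-1/2}\ge cQ(z).$$

Partition the range of $X/\sqrt{t_0}$ at the points $z_l=a/2+l/a$ lying in $[a/2,2a]$. By (6) and the independence of the $V_i$,

$$P(V\le X+d)\le e^{-cmQ(a/2)}+C\sum_lQ(z_l)e^{-cmQ(z_l)}+CQ(a).$$

Here $mQ(a/2)\ge\sqrt m$. Also $Q(z_{l+1})\le e^{-1/2}Q(z_l)$, so the sum is $O(1/m)$. ∎

*Proof of Theorem 2 b).* By (4), we can choose $\delta_j\ge1/\ell_j$ with $\delta_j/\varepsilon_{T_j}\to\infty$ and $\sum j^2\ell_j\delta_j^2<\infty$. Put $k_j=\lceil1/(j\delta_j^2)\rceil$. For large $j$ we have $\ell_j\le k_j\le\ell_j^2$. In epoch $j\ge1$, let $x_n$ be uniform on $\{1,\ldots,k_j\}$, and let $x_n=1$ for $n\le T_1$.

Realize this sequence as follows. Let $\tau_0=0$. Let $\tau_n$ be the first jump after $\tau_{n-1}$ of a process $\Pi_i$ whose index is allowed at step $n$, and let $x_n$ be that index. Include the randomizers in the filtration at time 0, and put $\iota(t)=p_n$ on $(\tau_{n-1},\tau_n]$. Every successful guess is then a jump of $\Pi_*$.

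Fix $j$ and restart all the processes at $\tau_{T_{j-1}}$. Let $m=\min(k_{j-1},k_j)$, so that $a^2\asymp j$. For $n$ in epoch $j$ and $t=\tau_n-\tau_{T_{j-1}}$,

$$R_n\ge\max_{i\le m}\Pi_i(t)-\Pi_*(t)-T_j^{1/3}.$$

Apply the strong law to the normalized waiting times. Almost surely, for large $j$ and all such $n$,

$$\frac{n}{2\max(k_{j-1},k_j)}\le t\le2n.$$

These values of $t$ are covered by $O(j\ell_j)$ deterministic intervals of the kind in Lemma 1. The resulting probabilities $O(j\ell_j/m)$ are summable in $j$. By the Borel–Cantelli lemma, eventually

$$R_n\ge\frac{\sqrt t}{2a}-T_j^{1/3}\ge c\min(\delta_{j-1},\delta_j)\sqrt n .$$

Since $\min(\delta_{j-1},\delta_j)/\varepsilon_{T_j}\to\infty$, the assertion follows. ∎

## 4 An Algorithm Which Attains the Test

Assume that (3) diverges. Dividing $\varepsilon_n$ by the square root of the $n$th partial sum preserves both monotonicity and divergence. For the lower limit in Theorem 2 a), it therefore suffices to obtain $R_n\le2\varepsilon_n\sqrt n$ infinitely often.

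The idea is to measure the expected regret in standard deviations of the algorithm's own randomization. We keep it below a suitable barrier for enough of the time. A fluctuation of the randomization can then close the gap.

**Parameters.** In epoch $j$ write $\ell=\ell_j$. Let $\delta$ be the point of $[\ell^{-1},\ell^{-1/2}]$ nearest to $\varepsilon_{T_{j+1}}$. Define $a$, $b$ and $\kappa$ by

$$a^3e^{a^2/2}=\delta^{-2},\qquad b=a+1/a,\qquad \kappa=ae^{a^2/2}=(a\delta)^{-2}.$$

Then $a^2\asymp\log\ell\asymp j$. All statements below concern sufficiently large $j$, and in the earlier epochs the guesses are arbitrary.

Define a continuous function $h$ by

$$h(\xi)=\begin{cases}\min\{\max(\xi-1/a,\,1),\,a-1\}&\text{if }\xi\le a,\\ a/2&\text{if }\xi\ge b,\end{cases}$$

with linear interpolation on $[a,b]$. Put $f(\xi)=\exp\int_0^\xi h$ and $F(\xi)=\int_{-\infty}^\xi f$. Then $f=F=e^\xi$ for $\xi\le1$, and

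$$F\le f\le aF,\qquad F\le3f/a\ \text{ on }[b,\infty),\qquad f(b+y/a)\asymp e^{y/2}\kappa/a\ \ (y\ge0).\tag{7}$$

The first relation follows from $1\le h\le a$. The second follows from $h\ge a/2$ on $[a/2+1,\infty)$ and $F(a/2+1)=o(f(b)/a)$. The third follows from $\int_0^bh=a^2/2+O(1)$.

**The algorithm.** Each epoch is divided into runs. Consider a run starting at time $T$. Let $m_i$ be the number of occurrences of $i$ in $(T,n]$, and let $q_t$ be the probability which the algorithm gave to $x_t$. Summing over $T<t\le n$, put

$$\theta_n=\sum q_t,\qquad\sigma_n=\sum q_t(1-q_t),\qquad Z_n=\sum(e_t-q_t),$$

and let $v_n=T\ell^{-4}+\sigma_n$. The run ends when $n\ge\ell^8v_n$ or when the epoch ends. The next run starts at once.

The active categories are $1$, $2$, and those already seen in the run. For active $i$ and $x$, define

$$\xi_i=\frac{m_i-\theta_n-\sqrt T}{\sqrt{v_n}},\qquad W=\sum_if(\xi_i),\qquad\pi_i=\frac{f(\xi_i)}W,$$

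$$w_{ix}=\pi_i\bigl(1\{i=x\}-\pi_x\bigr)^2,\qquad\bar h=\frac{\sum_{i,x}w_{ix}h(\xi_i)}{\sum_{i,x}w_{ix}}.$$

With a fresh randomizer, predict an active category according to

$$P(p_{n+1}=x)=\pi_x+\frac1{2\sqrt{v_n}}\sum_iw_{ix}\bigl(h(\xi_i)-\bar h\bigr).\tag{8}$$

The corrections sum to zero. Since $\sum_iw_{ix}=\pi_x(1-\pi_x)$, the correction at $x$ is at most $a\pi_x/\sqrt{v_n}$ in absolute value. So (8) is a probability distribution.

Fix the sequence $(x_n)$. The runs and the $q_t$ are then deterministic, and the $e_t$ are independent. With $\xi_n^*=\max_i\xi_i$,

$$R_n\le R_T+\sqrt T+\xi_n^*\sqrt{v_n}-Z_n.\tag{9}$$

**The potential.** Put $H(\xi)=\max(\xi,2)$ and

$$U_n=\sum_iF(\xi_i),\qquad B_n=\sum_if(\xi_i)(2-\xi_i)^+,\qquad D_n=W\Bigl(\sum_i\pi_iH(\xi_i)-\bar h\Bigr).$$

We will see that $B_n$ is the rate at which the potential $U_n$ is supplied, and $D_n$ the rate at which it is used up.

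Let $M_n=n/(\sigma_n+\sqrt T)\ge1$. Call an active category heavy if $m_i\ge(\theta_n+\sqrt T)/2$, and light otherwise. There are at most $2M_n$ heavy categories. Moreover,

$$(\theta_n+\sqrt T)^2\ge T+2\sqrt T\,\sigma_n\ge\ell^4v_n.\tag{10}$$

So light categories have $\xi_i\le-\ell^2/2$. There are at most $2e^{3\ell}$ of them, and together they contribute $o(1)$ to $\sum_if(\xi_i)(1+|\xi_i|)^3$.

Since $f(\xi)(2-\xi)^+\le C\min(1,F(\xi)^{2/3})$, Hölder's inequality now gives

$$B_n\le C\min\bigl\{M_n,\ M_n^{1/3}(U_n+1)^{2/3}\bigr\}.\tag{11}$$

**Lemma 2** *Always $D_n\ge U_n/a$. If $\xi_n^*\ge b$, then also $D_n\ge\frac a{56}\min\{f(\xi_n^*),U_n\}$.*

*Proof.* We have $\bar h=\sum_i\tilde\pi_ih(\xi_i)$ for the probability vector

$$\tilde\pi_i=\pi_i\,\frac{1-2\pi_i+|\pi|^2}{1-|\pi|^2},\qquad |\pi|^2=\sum_i\pi_i^2.$$

The ratio $\tilde\pi_i/\pi_i$ decreases with $\xi_i$, while $H$ is nondecreasing. Chebyshev's association inequality gives $\sum\tilde\pi_iH(\xi_i)\le\sum\pi_iH(\xi_i)$. Hence

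$$D_n\ge W\sum_i\tilde\pi_i\,(H-h)(\xi_i).\tag{12}$$

Since $H-h\ge1/a$ and $W\ge U_n$, the first assertion follows.

Now let $\xi_n^*\ge b$. Mark a leading category by $*$, and put $f_*=f(\xi_n^*)$ and $W'=W-f_*$. By (7), $U_n\le3f_*/a+W'$.

*Case 1.* $W'\ge f_*/(2a)$. Then $U_n\le7W'$. Also
$$\tilde\pi_*\ge\frac{\pi_*(1-\pi_*)^2}{1-\pi_*^2}\ge\frac{\pi_*(1-\pi_*)}2,$$
and $H-h\ge a/2$ at $\xi_n^*$. By (12),
$$D_n\ge\frac a4\,\frac{f_*W'}{f_*+W'}\ge\frac a8\min(f_*,W')\ge\frac a{56}\min(f_*,U_n).$$

*Case 2.* $W'<f_*/(2a)$. Then $\sum\pi_iH(\xi_i)\ge a\pi_*\ge a-\frac12$, whereas $\bar h\le a-1$. Thus $D_n\ge f_*/2\ge aU_n/7$. ∎

**Lemma 3** *Throughout a run, $U_n\le\ell^{10}$ and $\xi_n^*\le Ca$. At each of its steps,*

$$U_{n+1}-U_n=\frac{\sigma_{n+1}-\sigma_n}{2v_n}\,(B_n-D_n)+O(\ell^Cn^{-3/2}).\tag{13}$$

*Proof.* Suppose $U_n\le\ell^{10}$. Then $\xi_n^*\le Ca$ by (7). Treating the categories with $\xi_i\le-\ell^2/2$ separately, as above, we get $\sum_if(\xi_i)(1+|\xi_i|)^3\le\ell^C$.

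If $x=x_{n+1}$ is not active, then $q_{n+1}=0$. The only change in $U$ is one new term, which is at most $e^{1-\ell^2}$ by (10). So (13) holds.

Otherwise write $q=q_{n+1}$ and $u=v_n^{-1/2}$. The increment of $\xi_i$ is

$$u\bigl(1\{i=x\}-q\bigr)-\tfrac12u^2q(1-q)\xi_i+O\bigl(u^3(1+|\xi_i|)\bigr).$$

Since $|\xi_i|\le2nu$ and $nu^2\le\ell^8$, this increment is $O(\ell^8u)=o(1/a)$. Over such a distance, $F''=hf$ has Lipschitz constant $O(a^2f(\xi_i))$. Taylor's formula and $q=\pi_x+O(au)$ give

$$U_{n+1}-U_n=uW(\pi_x-q)+\frac{u^2W}2\sum_iw_{ix}h(\xi_i)-\frac{u^2q(1-q)}2\sum_if(\xi_i)\xi_i+O(\ell^Cu^3).$$

By (8), the first two terms add up to $\frac12u^2W\bar h\,\pi_x(1-\pi_x)$. Here $\pi_x$ may be replaced by $q$ within the error. Since $W\bar h-\sum f(\xi_i)\xi_i=B_n-D_n$, we obtain (13).

Finally, $U_T=o(1)$, and the errors in (13) sum to $o(1)$. By (11) and $D_n\ge0$, the main terms sum to at most

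$$C\ell^8\sum_n\frac{\sigma_{n+1}-\sigma_n}{\sigma_n+\sqrt T}\le C\ell^9.$$

So $U_n\le\ell^{10}$ follows by induction. ∎

Now add the inequalities (9) over the runs. Apart from $Z$, a run observed up to time $n$ contributes $O(\sqrt{n\log\log n})$. Of any two consecutive completed runs, at least one doubles the time. The terms $Z$ add up to a sum of independent, bounded, centered variables, which is almost surely $O(\sqrt{n\log\log n})$. Consequently

$$R_n^+=O\bigl(\sqrt{n\log\log n}\bigr)\quad\text{almost surely.}\tag{14}$$

**Time spent above the barrier.** From here on, consider the first run of epoch $j$, so that $T=T_j$. Put

$$r_n=\max\Bigl(1,\frac n{\kappa v_n}\Bigr).$$

**Lemma 4** *Suppose the run lasts until $T^3$, and $r_n\le a^5$ for $T^2\le n\le T^3$. Give each $n\in[T^2,T^3)$ the mass $\nu\{n\}=(\sigma_{n+1}-\sigma_n)/v_n$. Then, for every $y\ge0$,*

$$\nu\{n:\xi_n^*\ge b+y/a\}\le Ce^{-y/6}\int r_n\,d\nu+Ca^3.$$

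*Proof.* Let $A=f(b+y/a)$ and
$$G(s)=\min(A,s)+(A+s)/a^2.$$
For the times considered, $\sigma_n\ge v_n/2$. By (7),
$$M_n\le2\kappa r_n\le C\rho\,aA,\qquad\text{where }\rho=r_ne^{-y/2}.$$

If $U_n\ge A$, the first bound in (11) gives $B_n\le C\rho\,aG(U_n)$. If $U_n<A$, then $G(U_n)$ is at least $U_n+1$ and at least $A/a^2$. The second bound in (11) then gives $B_n\le C\rho^{1/3}aG(U_n)$. In either case,

$$B_n\le Cr_ne^{-y/6}\,aG(U_n).\tag{15}$$

If $\xi_n^*\ge b+y/a$, then $U_n\ge A/a$. Lemma 2 therefore yields

$$G(U_n)\le2\min(A,U_n)+U_n/a^2\le113\,D_n/a.\tag{16}$$

The function $L(s)=\int_0^sdt/G(t)$ is concave, and
$$0\le L(U_n)\le a^2\log(1+\ell^{10})\le Ca^4.$$
By concavity, (13), (15) and (16),

$$L(U_{n+1})-L(U_n)\le\frac a2\,\nu\{n\}\Bigl(Cr_ne^{-y/6}-\frac{1\{\xi_n^*\ge b+y/a\}}{113}\Bigr)+O(\ell^Cn^{-3/2}).$$

Summation over $n$ proves the lemma. ∎

**The fluctuations.** Times which are $a^{-2}$ apart on the logarithmic scale offer nearly separate chances.

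**Lemma 5** *Let $|z-a|\le1$. Suppose that $J$ times $n$ in the run have $\sigma_n\ge T$, and that their values of $\log\sigma_n$ are at least $a^{-2}$ apart. With probability at least $c\min(1,JQ(z))$, one of them satisfies $Z_n\ge z\sqrt{\sigma_n}$.*

*Proof.* Let $X$ count the times at which the inequality holds. Apply the Berry–Esseen theorem to $Z_n$ and to the independent increment $Z_{n'}-Z_n$. The probabilities of single events and of pairs then differ from their Gaussian counterparts by $O(a/\sqrt T)=o(Q(z)^2)$.

At logarithmic distance $s$, the Gaussian correlation is $\rho=e^{-s/2}$. By considering the sum of the two variables and using (5), we bound the pair probability by

$$Q\bigl(z\sqrt{2/(1+\rho)}\bigr)\le Q(z)e^{-\frac12z^2\tanh(s/4)}\le Q(z)e^{-ca^2\min(s,1)}.$$

For a given time, these bounds sum to $O(Q(z))$ over the other times with $s\le4\log a$.

For $s>4\log a$ we have $\rho\le a^{-2}$. The derivative of the pair probability with respect to $\rho$ is the bivariate normal density at $(z,z)$ (Plackett 1954). So the pair probability is at most $Q(z)^2+Ca^{-2}e^{-z^2}\le CQ(z)^2$.

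Thus $EX\asymp JQ(z)$ and $EX^2\le C(EX+(EX)^2)$. Now use $P(X>0)\ge(EX)^2/EX^2$. ∎

*Proof of Theorem 2 a).* Let $\mathcal E_j$ be the event that some $n\ge\ell^4T$ in the first run of epoch $j$ satisfies

$$\xi_n^*\sqrt{v_n}-Z_n\le\sqrt T+\delta\sqrt n.\tag{17}$$

We claim that

$$P(\mathcal E_j)\ge c\min(1,\ j^2\ell\delta^2).\tag{18}$$

*Case 1.* Some $n\ge\ell^4T$ in the run has $r_n>a^5$. This includes every first run which ends before the epoch does. At such an $n$, we have $a\sqrt{v_n}\le a^{-1/2}\delta\sqrt n$. With probability at least $3/4$ we have $Z_n\ge-2\sqrt{v_n}$, and then (17) follows from $\xi_n^*\le Ca$.

*Case 2.* There is no such $n$. Then Lemma 4 applies. The total mass of $\nu$ is at least
$$\log(v_{T^3}/v_{T^2})\ge\log\frac{T}{\kappa a^5}\ge\ell/2.$$

Choose $r\in[1,a^5]$ to maximize $r^2\nu\{r_n\ge r\}$, and put $\beta=\nu\{r_n\ge r\}$. For all $s\ge1$ we have $\nu\{r_n\ge s\}\le r^2\beta/s^2$. Therefore

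$$r^2\beta\ge\ell/2,\qquad\int r_n\,d\nu\le2r^2\beta.$$

In particular $a^3=o(\beta)$. Take $y=12\log r+C_1$, with $C_1$ a large absolute constant. By Lemma 4, the set

$$\Gamma=\{n\in[T^2,T^3):\ r_n\ge r,\ \xi_n^*<b+y/a\}$$

has mass at least $\beta/2$.

Since $\nu\{n\}\le\log(\sigma_{n+1}/\sigma_n)$, the times whose $\log\sigma_n$ lies in a given interval of length $a^{-2}$ have mass at most $2a^{-2}$. We can therefore select $J\ge\beta a^2/4$ times of $\Gamma$ as in Lemma 5.

For $n\in\Gamma$ we have $\delta\sqrt n\ge(\sqrt r-1)\sqrt{v_n}/a$. Since $14\log r-\sqrt r$ is bounded above, there is an absolute constant $C_2$ such that, with $z=a+(C_2-2\log r)/a$,

$$\xi_n^*\sqrt{v_n}-\delta\sqrt n\le\Bigl(a+\frac{2+y-\sqrt r}a\Bigr)\sqrt{v_n}\le z\sqrt{v_n}\le z\sqrt{\sigma_n}+\sqrt T.$$

So $Z_n\ge z\sqrt{\sigma_n}$ implies (17). As $r\le a^5$, we have $|z-a|\le1$ and $Q(z)\asymp r^2a^{-1}e^{-a^2/2}$. Hence

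$$JQ(z)\ge c\,\beta r^2ae^{-a^2/2}\ge c\,\ell a^4\delta^2.$$

Since $a^2\asymp j$, Lemma 5 gives (18).

Now retain only the epochs with $\varepsilon_{T_{j+1}}\ge1/\ell_j$. In these, $\delta\le\varepsilon_n$ throughout. The discarded epochs contribute a finite amount to $\sum j^2\ell_j\varepsilon_{T_{j+1}}^2$. So the bounds (18) have an infinite sum over the retained epochs.

The events $\mathcal E_j$ are independent, and almost surely infinitely many of the retained ones occur. At the corresponding times $\delta\sqrt n\ge\ell\sqrt T$. By (9), (14) and (17), eventually

$$R_n\le R_T+2\sqrt T+\delta\sqrt n\le2\varepsilon_n\sqrt n$$

at those times. ∎

## 5 0-1 Sequences with Side Information

Suppose that a signal $s_n$ is shown before each $x_n\in\{0,1\}$. Let $\mathcal H$ be a nonempty class of functions from signals to $\{0,1\}$. Let $R_n$ be the number of successes of the best member of $\mathcal H$, minus that of the algorithm.

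**Theorem 3** *There is an algorithm with $\liminf R_n<\infty$ almost surely on every fixed sequence $(s_n,x_n)$ if and only if $\mathcal H$ is finite. If $\mathcal H$ is infinite, there is a random sequence on which $R_n\to\infty$ almost surely for every algorithm.*

*Proof.* The finite case follows from Theorem 1, a class with one member being trivial. Let $\mathcal H$ be infinite.

Choose a signal $u_1$ at which its members disagree, and a value $c_1$ taken there by infinitely many of them. Choose $h_1\in\mathcal H$ with $h_1(u_1)\ne c_1$. Repeat within the infinite subclass taking the value $c_1$. This gives sequences with $h_l(u_l)\ne c_l$, and $h_i(u_l)=c_l$ for $i>l$. By Ramsey's theorem, we may pass to a subsequence on which one of the following holds.

*Case 1.* $h_i(u_l)=c_l$ for all $i<l$.

*Case 2.* $h_i(u_l)\ne c_l$ for all $i<l$.

We keep a reference rule, initially $h_1$. Each outcome agrees with the current reference with probability $2/3$, independently of the past.

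Suppose a block starts at time $n$ with reference $h_i$. Choose a large $L$, and show $u_L,u_{L-1},\ldots,u_{i+1}$ in this order, each $n+1$ times. Stop early if all $n+1$ outcomes at some $u_l$ contradict the reference. For large enough $L$, this has probability at least $1/2$.

When it happens, take $h_l$ as the new reference in Case 1, and $h_{l+1}$ in Case 2. The new rule agrees with the old one at the earlier signals of the block, and is right $n+1$ more times at $u_l$. Its total score is therefore higher by at least one. If the block does not stop in this way, keep the reference.

Almost surely there are infinitely many replacements. Let $K_n$ be the algorithm's number of successes minus that of the changing reference. Then $2^{K_n}$ is a nonnegative martingale, so $\sup K_n<\infty$ almost surely. Since $R_n$ is at least the number of replacements minus $K_n$, it tends to infinity. ∎

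## 6 Connection with Blackwell's Theorem and with Other Work

Recurrence does not follow from approachability in the sense of Blackwell (1956), even when the target is an orthant. Let the player choose a sign $\alpha$, and let the opponent choose a sign $\beta$ and one of two coordinates. The payoff is $\alpha\beta$ in that coordinate and $0$ in the other. A fair coin approaches the negative quadrant.

Now let the opponent use fair signs and alternate between the coordinates, ending stage $m$ when the current coordinate of the payoff sum reaches $m$. Each stage ends almost surely. The distance of the sum from the quadrant then tends to infinity, whatever the player does.

The form of Theorem 2 recalls the test of Dvoretzky and Erdős (1951). For monotone $\varepsilon_n$, simple random walk in dimension $d\ge3$ comes within $\varepsilon_n\sqrt n$ of the origin infinitely often exactly when $\sum\varepsilon_n^{d-2}/n=\infty$. The series (3) is their series for $d=4$, with $\varepsilon_n$ multiplied by $\log\log n$.

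The regret bounds in Cesa-Bianchi and Lugosi (2006), Harvey et al. (2020) and Ashkezari and Ben-David (2026) concern expectations or upper envelopes. We know of no earlier determination of the almost sure lower envelope.

Several of our tools have earlier sources. Exponential weights and doubling rules are treated by Cesa-Bianchi and Lugosi (2006). Potentials growing like $e^{\xi^2/2}$ come from Chaudhuri, Freund and Hsu (2009) and Harvey et al. (2020), and Freund et al. (2026) use them with a variance clock. The argument for (6) adapts the covariance proof of the Harris inequality for Poisson processes (Wu 2000). The spacing $a^{-2}$ is that of Pickands (1969). The additional devices here are the drop of $h$ at the barrier and the correction in (8), which together give Lemma 4.

Theorem 2 a) is proved only for sequences fixed in advance. We do not know whether the same test holds against an opponent who observes the guesses.
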